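# Sharp Bounds on the Rényi Capacities of Gaussian Channels with Arbitrary Input Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Shannon capacity of a family of probability measures is meant to say how many of its members can be told apart. How reliably this can be done is governed by the Rényi capacities. For the Gaussian shift family over an arbitrary compact subset of $\mathbb R^d$ we bound the Rényi capacity of every positive order in terms of the Shannon capacity and $d$. The bounds are the values for the channel with an average power constraint, and balls approach them per dimension as $d\to\infty$.

It follows that Shannon's random coding and expurgated exponents for the power-limited channel are achievable with every such input set of the same capacity per dimension. The cutoff rate is always within $\frac d2\log\frac4e$ of the capacity, and the minimax regret exceeds the minimax redundancy by at most $d/2$. The proof combines a rotation argument with an inequality for products of arbitrary channels.

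**Keywords:** Cutoff Rate, Error Exponents, Gaussian Shift Experiments, Rényi Capacity, Shannon Capacity, Structure Theory

## 1 Introduction

Consider a family $(P_\vartheta)_{\vartheta\in\Theta}$ of probability measures, and read it as a channel with input $\vartheta$. Krob and Scholl [11] proposed its Shannon capacity $C$ as a global measure of orthogonality. In their view the family should act like $e^C$ orthogonal distributions, and $C$ should capture structure that pairwise tools such as the Hellinger metric miss. We ask how accurate the first statement is in the worst case, and how much the pairwise tools can miss.

Both questions concern the Rényi capacities $C_\alpha$, which increase with $\alpha$ and satisfy $C_1=C$. The cutoff rate $C_{1/2}$ is computed from pairwise Hellinger affinities alone. Orders below 1 control the probability of error when fewer than $e^C$ members are to be distinguished. Orders above 1 control the probability of success for more than $e^C$ members. Finally $C_\infty$ is the minimax regret under logarithmic loss, while $C$ is the minimax redundancy. So we want to know how far $C_\alpha$ can be from $C$.

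We answer this for $P_\vartheta=N(\vartheta,\mathrm{Id})$ and an arbitrary compact $\Theta\subset\mathbb R^d$. The coordinates may be successive uses of a channel, so this includes finite constellations, peak constraints and constraints with memory. Define $v$ by $C=\frac d2\log(1+v)$. Let $g_\alpha(v)$ be the capacity of order $\alpha$ of the scalar Gaussian channel with average power $v$, given explicitly in (5) below. We prove
$$C_\alpha\ge d\,g_\alpha(v)\quad(0<\alpha<1),\qquad C_\alpha\le d\,g_\alpha(v)\quad(1<\alpha\le\infty).$$
For finite orders the inequalities hold prior by prior, with equality for isotropic Gaussian priors (Theorem 8). Together with monotonicity in $\alpha$ they describe the closure of the set of all pairs $(C/d,C_\alpha/d)$ exactly (Theorem 9). In particular, between its critical rate and its capacity, the power-limited channel of Shannon [21] has a reliability function no larger than that of any memoryless Gaussian channel with a compact input set and the same capacity per dimension.

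The closest earlier results known to us concern binary inputs. Guillén i Fàbregas, Land and Martinez [9] and Alsan [1] showed that, with uniform input and given information rate, the erasure channel and the symmetric channel have the extreme Gallager functions. For general families, Haussler and Opper [10] bound the information rate through pairwise distances. For arbitrary Gaussian input sets, Mourtada [15] determines $C$ and $C_\infty$ in metric terms up to constant factors. Sibson's information in Gaussian noise is studied in [14]. Concentration [19] and reverse hypercontractivity [13] control the information density of arbitrary codes. The latter method also yields the tangent of our bound at $v=0$, which compares $C_\alpha$ with $\alpha C$.

Our proof borrows three devices: the telescoping identity familiar from Csiszár and Körner [5], its use with a divergence penalty as in Tyagi and Watanabe [22], and the rotation of two copies of a maximizer as in Lieb [12] and Geng and Nair [8]. Section 2 treats arbitrary channels, Section 3 solves the Gaussian case, and Section 4 draws the consequences.

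## 2 The Capacities of Product Experiments

All spaces are standard Borel, and $\vartheta\mapsto P_\vartheta$ is a Markov kernel with densities $f_\vartheta$ with respect to a measure $\mu$. Logarithms are natural. A prior $\lambda$ has mixture $P_\lambda$ with density $f_\lambda$, and $\vartheta$ also denotes a random variable with law $\lambda$. We write $K=K_1$ for the Kullback–Leibler distance and
$$K_\alpha(P,Q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}$$
for the Rényi divergence.

A *test output* is a random variable $Y$ in the output space, jointly distributed with $\vartheta$ in any way. If its conditional laws are $G_\vartheta$, its *cost* is
$$D(Y)=\int K(G_\vartheta,P_\vartheta)\,d\lambda .$$
For $\alpha\ne1$ we call $Y$ *admissible* if $D(Y)<\infty$, and we put $c_\alpha=\alpha/(1-\alpha)$. For $\alpha=1$ we call $Y$ admissible if $D(Y)=0$, and we put $c_1=0$. With $I(\cdot\,;\cdot)$ denoting mutual information, let
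$$L_\alpha(Y)=I(\vartheta;Y)+c_\alpha D(Y).$$
The *information rate of order $\alpha$*, or Augustin information, is
$$I_\alpha(\lambda)=\inf_Y L_\alpha(Y)\quad(\alpha\le1),\qquad I_\alpha(\lambda)=\sup_Y L_\alpha(Y)\quad(\alpha\ge1),$$
where $Y$ ranges over admissible test outputs. Thus $I_1$ is the usual information rate.

The capacity $C_\alpha=C_\alpha(\Theta)$ is the supremum of $I_\alpha(\lambda)$ over priors with finite support in $\Theta$, and $C=C_1$. The true output is always admissible, so $C_\beta\le C\le C_\alpha$ for $\beta\le1\le\alpha$.

Given $Q$ with density $q$, the *tilted kernel* $\tilde P_\vartheta$ has density proportional to $f_\vartheta^\alpha q^{1-\alpha}$. The following facts are known.

**Proposition 1:** *Let $0<\alpha<\infty$.*

1. *For every prior, $I_\alpha(\lambda)\le\inf_Q\int K_\alpha(P_\vartheta,Q)\,d\lambda$. Equality holds if $\lambda$ has finite support.*
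2. *$C_\alpha=\inf_Q\sup_\vartheta K_\alpha(P_\vartheta,Q)$.*
3. *For $\alpha\neq1$, with $\lambda$ ranging over priors of finite support,*
$$C_\alpha=\sup_\lambda\frac\alpha{\alpha-1}\log\int\Big(\int f_\vartheta^\alpha\,d\lambda\Big)^{1/\alpha}d\mu .$$

**Proof:** By [6, Theorem 30], $K(G,Q)+c_\alpha K(G,P)$ is at most $K_\alpha(P,Q)$ if $\alpha>1$ and $K(G,P)<\infty$. It equals $K_\alpha(P,Q)$ if $\alpha<1$ and $G$ is the tilted measure. Since $I(\vartheta;Y)\le\int K(G_\vartheta,Q)\,d\lambda$, the inequality in part 1 follows. For the remaining assertions see [4] for finite alphabets and [16], [17] in general. ∎

We also need an identity. If $Y$ is admissible, with law $G$ and conditional laws $G_\vartheta$, then expanding the logarithms gives
$$L_\alpha(Y)=\int K_\alpha(P_\vartheta,Q)\,d\lambda+\frac1{1-\alpha}\int K(G_\vartheta,\tilde P_\vartheta)\,d\lambda-K(G,Q)\tag{1}$$
whenever the terms are finite. For $\alpha=1$ the middle term is absent.

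Now let $(P_a)_{a\in A}$ be any channel, and for $\vartheta\in A^n$ put $P_\vartheta=P_{\vartheta_1}\otimes\dots\otimes P_{\vartheta_n}$. The coordinates of $\vartheta$ may be dependent. A prior on the diagonal, for example, describes $n$ independent observations from one unknown member of the family.

**Lemma 2:** *Let $0<\beta\le1\le\alpha<\infty$ and $k\ge1$. Let $Y$ and $Z$ be admissible for the orders $\alpha$ and $\beta$ respectively. Suppose that they are conditionally independent given $\vartheta$, and that $I(\vartheta;Y)$ and $I(\vartheta;Z)$ are finite. Put $U_i=(Y_{<i},Z_{>i})$. Then*
$$L_\alpha(Y)-kL_\beta(Z)\le\sum_{i=1}^n\mathbb E\big[L_\alpha(Y_i\mid U_i)-kL_\beta(Z_i\mid U_i)\big].$$
*Here $L_\alpha(Y_i\mid u)$ is computed for one use of the channel, under the conditional law of $(\vartheta_i,Y_i)$ given $U_i=u$, and likewise for $Z_i$. These conditional test outputs are almost surely admissible.*

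**Proof:** Conditional independence gives $I(\vartheta;Y,Z)\le I(\vartheta;Y)+I(\vartheta;Z)<\infty$, so all informations below are finite. Since $(U_i,Y_i)$ and $(U_{i+1},Z_{i+1})$ consist of the same variables, telescoping gives
$$I(\vartheta;Y)-I(\vartheta;Z)=\sum_i\big[I(\vartheta;Y_i\mid U_i)-I(\vartheta;Z_i\mid U_i)\big].$$
Conditional independence also gives
$$I(\vartheta;Z)=\sum_iI(\vartheta;Z_i\mid Z_{>i})=\sum_iI(\vartheta,Y_{<i};Z_i\mid Z_{>i})\ge\sum_iI(\vartheta;Z_i\mid U_i).$$
As $k\ge1$, we obtain
$$I(\vartheta;Y)-kI(\vartheta;Z)\le\sum_i\big[I(\vartheta;Y_i\mid U_i)-kI(\vartheta;Z_i\mid U_i)\big].$$

The law of $Y_i$ given $(\vartheta,U_i)$ is its law given $(\vartheta,Y_{<i})$. So the chain rule yields
$$D(Y)=\sum_i\mathbb E\,K\big(\mathrm{law}(Y_i\mid\vartheta,U_i),P_{\vartheta_i}\big).$$
The chain rule in reverse order yields the same formula for $Z$. This proves the claim with the whole vector $\vartheta$ as the parameter of the $i$-th term.

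Replacing $\vartheta$ by $\vartheta_i$ lowers both the mean information and the mean cost of $Y_i$ by $\tau=I(\vartheta;Y_i\mid\vartheta_i,U_i)\ge0$. For $\alpha>1$ this raises the mean of $L_\alpha$ by $\tau/(\alpha-1)$. For $\beta<1$ the same replacement lowers the mean of $L_\beta$. At order 1 the cost is zero, so $\tau=0$. In every case the right-hand side does not decrease, and admissibility is preserved. ∎

Thus a linear comparison between two such orders needs to be checked for only one use of the channel.

**Theorem 3:** *Let $0<\beta\le1\le\alpha<\infty$ and $k\ge1$. Let $\Gamma$ be the supremum of $I_\alpha(\pi)-kI_\beta(\pi)$ over priors $\pi$ on $A$ with finite support. Then every prior $\lambda$ on $A^n$ with finite support, and every nonempty $\Theta\subseteq A^n$, satisfy*
$$I_\alpha(\lambda)\le kI_\beta(\lambda)+n\Gamma,\qquad C_\alpha(\Theta)\le kC_\beta(\Theta)+n\Gamma .$$
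*If the input and output alphabets are finite, no constant smaller than $\Gamma$ makes the second inequality true for all $n$ and $\Theta$.*

**Proof:** Any two admissible test outputs can be coupled so as to be conditionally independent given $\vartheta$. In Lemma 2 each bracket is then at most $\Gamma$. Optimizing over $Y$ and $Z$ gives the first inequality, and the second follows from it.

For the last assertion fix $\pi$ and $\eta>0$. Choose an admissible kernel $(G_a)$ whose value $L_\alpha$ exceeds $I_\alpha(\pi)-\eta$. Choose $Q$ with $\int K_\beta(P_a,Q)\,d\pi<I_\beta(\pi)+\eta$. Let $\pi_n\to\pi$ be empirical distributions of words of length $n$, with the same support as $\pi$. Let $\Theta_n$ be the set of words with empirical distribution $\pi_n$.

Proposition 1.2 with $Q^{\otimes n}$ gives $\limsup C_\beta(\Theta_n)/n\le I_\beta(\pi)+\eta$. The uniform prior on $\Theta_n$ is at most $(n+1)^{|A|}\pi_n^{\otimes n}$. Hence, under the product of the kernels $G_a$, its information is at least $n$ times that of $\pi_n$, minus $|A|\log(n+1)$. Its cost is $n$ times that of $\pi_n$. So $\liminf C_\alpha(\Theta_n)/n\ge I_\alpha(\pi)-\eta$. ∎

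Letting the orders approach each other gives a statement about the *dispersion*
$$V(\lambda)=\int\mathrm{Var}_{P_\vartheta}\big(\log(f_\vartheta/f_\lambda)\big)\,d\lambda .$$
Bounds of order $n$ on such variances are a main tool in [19]. Here is the best constant.

**Corollary 4:** *For finite input and output alphabets, every prior $\lambda$ on $A^n$ satisfies $V(\lambda)\le n\sup_\pi V(\pi)$.*

**Proof:** Put $\alpha=1+t$ with $t\downarrow0$, and let $p$ be the smallest positive transition probability. Under $P_a$ the variable $\log(f_a/f_\pi)$ lies in an interval of length $\ell_a=\log(1/(p\,\pi(a)))$. So the third derivative of its cumulant generating function is at most $\ell_a^3$ in absolute value. The sum $\sum_a\pi(a)\ell_a^3$ is bounded uniformly in $\pi$. Proposition 1.1 with $Q=P_\pi$ therefore gives, uniformly in $\pi$,
$$I_\alpha(\pi)-I_1(\pi)\le tV(\pi)/2+O(t^2).$$

For fixed $\lambda$, use (1) with $Q=P_\lambda$ and the tilted kernel. Then $G=P_\lambda+O(t)$ has the same support as $P_\lambda$, so $K(G,P_\lambda)=O(t^2)$. Hence $I_\alpha(\lambda)-I_1(\lambda)\ge tV(\lambda)/2-O(t^2)$. Apply Theorem 3 with $k=\beta=1$, divide by $t$ and let $t\to0$. ∎

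Product priors show that the constant cannot be lowered.

## 3 Computing the Worst Case in Gaussian Noise

From now on $P_\vartheta=N(\vartheta,\mathrm{Id})$ on $\mathbb R^d$, and all priors have finite second moment. For a test output of finite cost, the Donsker–Varadhan inequality applied to $|y-\vartheta|^2/4$ gives
$$\mathbb E|Y-\vartheta|^2\le4D(Y)+2d.\tag{2}$$
Writing $h$ for differential entropy, we therefore have
$$I(\vartheta;Y)=h(Y)-\tfrac12\mathbb E|Y-\vartheta|^2-\tfrac d2\log2\pi+D(Y)<\infty.\tag{3}$$

For $v\ge0$ and $0<\alpha<\infty$ define $m=m_\alpha(v)\in[0,1)$ and $\kappa>0$ by
$$v=\frac m\alpha+\frac{m^2}{1-m},\qquad\kappa=1-(1-\alpha)m,\tag{4}$$
and put
$$g_\alpha(v)=\frac12\Big[m-\log(1-m)+\frac{\log\kappa}{1-\alpha}\Big].\tag{5}$$
At $\alpha=1$ and $\alpha=\infty$ we take limits. Thus $g_1(v)=\frac12\log(1+v)$, and $g_\infty(v)=\frac12[m-\log(1-m)]$ with $v=m^2/(1-m)$.

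**Lemma 5:** *Let $0<\alpha<\infty$ and $\alpha\ne1$.*

1. *$g_\alpha$ is continuous and increasing, with $g_\alpha(0)=0$. As a function of $g_1$ it is convex with slope in $[\alpha,1)$ if $\alpha<1$, and concave with slope in $(1,\alpha]$ if $\alpha>1$.*
2. *$|g_\alpha(v)-g_1(v)|$ increases to $\frac12\big|1+\frac{\log\alpha}{1-\alpha}\big|$ as $v\to\infty$.*
3. *With $w=\frac12\big(1-(1+v)^{-2}\big)$,*
$$g_\alpha(v)\ge g_1(v)-\frac{1-\alpha}{2\alpha}\,w\quad(\alpha<1),\qquad g_\alpha(v)\le g_1(v)+\frac{\alpha-1}2\,w\quad(\alpha>1).$$

**Proof:** By (4), $v=m\kappa/(\alpha(1-m))$. Differentiating this and (5) with respect to $m$ gives $2v\,g_\alpha'(v)=m$. Since $m_1=v/(1+v)$, the slope in part 1 is
$$\sigma=\frac{m}{m_1}=m+\frac{\alpha(1-m)}\kappa,\qquad\text{and}\qquad\frac{d\sigma}{dm}=1-\frac{\alpha^2}{\kappa^2}.$$
As $m$ runs from 0 to 1, $\kappa$ runs from 1 to $\alpha$. So $\sigma$ moves monotonically from $\alpha$ to 1, which proves part 1.

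Consequently $g_\alpha-g_1$ is monotone in $v$. As $v\to\infty$ we have $m\to1$, $\kappa\to\alpha$ and $(1+v)(1-m)\to1$. This proves part 2.

Differentiating at fixed $v$ gives
$$2\,\partial_\alpha g_\alpha=\frac m\alpha-\frac{\kappa-1-\log\kappa}{(1-\alpha)^2}\le\frac m\alpha-\frac{m^2}{2\max(1,\alpha)^2}.$$
The inequality is Taylor's formula, together with $\kappa\le\max(1,\alpha)$. The function $\psi(x)=x-x^2/2$ increases on $[0,1]$, and $\psi(m_1)=w$. For $\alpha<1$ the right-hand side is $\alpha^{-2}\psi(\alpha m)\le\alpha^{-2}w$, because $m\le m_1$. For $\alpha>1$ it is $\psi(m/\alpha)\le w$, because $m\le\alpha m_1$. Integration in $\alpha$ proves part 3. ∎

The next lemma is a known computation (see [17]). We include it because its proof is used again.

**Lemma 6:** *For $\lambda=N(0,v\,\mathrm{Id})$, $Q=N(0,(1-m)^{-1}\mathrm{Id})$ and $0<\alpha<\infty$,*
$$I_\alpha(\lambda)=\int K_\alpha(P_\vartheta,Q)\,d\lambda=d\,g_\alpha(v).$$

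**Proof:** The case $\alpha=1$ is classical. Otherwise the tilted kernel is $\tilde P_\vartheta=N(\alpha\vartheta/\kappa,\kappa^{-1}\mathrm{Id})$. Its mixture under $\lambda$ is $Q$, since $\alpha^2v/\kappa^2+1/\kappa=1/(1-m)$.

By (2), all terms of (1) are finite for admissible $Y$. The sum of the last two terms is nonpositive if $\alpha>1$. It is nonnegative if $\alpha<1$, because $K(G,Q)\le\int K(G_\vartheta,\tilde P_\vartheta)\,d\lambda$. It vanishes for the tilted kernel, which is therefore optimal. For this kernel
$$I(\vartheta;Y)=\frac d2\log\frac\kappa{1-m},\qquad D(Y)=\frac d2\Big[\frac{(1-\alpha)m}\alpha+\log\kappa\Big],$$
and so $L_\alpha(Y)=d\,g_\alpha(v)$. ∎

We now show that Gaussian priors are the worst ones for a single use of the channel.

**Proposition 7:** *Let $d=1$, $k\ge1$ and $0<\beta\le1\le\alpha<\infty$, with $\alpha=1$ or $\beta=1$. Then every prior with finite second moment satisfies*
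$$I_\alpha(\lambda)-kI_\beta(\lambda)\le\Gamma^*:=\sup_{u\ge0}\,[g_\alpha(u)-kg_\beta(u)].$$

**Proof:** Fix $\varepsilon>0$. Let $S$ be the supremum of
$$\Phi=L_\alpha(Y)-kL_\beta(Z)-\varepsilon\operatorname{Var}\vartheta$$
over all priors and all admissible $Y$ and $Z$. A constant $\vartheta$ with true outputs shows that $S\ge0$. We prove that $S$ is attained and that the maximizing prior is Gaussian.

*Existence.* Translating all three variables, we may assume $\mathbb E\vartheta=0$. Put $s=\mathbb E\vartheta^2$ and $r=\mathbb E(Y-\vartheta)^2$. By (3),
$$\Phi=h(Y)-\tfrac12\log2\pi-\frac r2-\varepsilon s-\frac{D(Y)}{\alpha-1}-kI(\vartheta;Z)-kc_\beta D(Z),\tag{6}$$
where a cost term is absent if the corresponding order is 1. The first two terms together are at most $\frac12\log(2e(s+r))$. Hence $S<\infty$, and along a maximizing sequence $s$, $r$, $D(Y)$ and $D(Z)$ are bounded. By (2), so are the second moments of $\vartheta$, $Y$ and $Z$.

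Pass to a subsequence along which the laws of $(\vartheta,Y)$ and $(\vartheta,Z)$ converge weakly. The limit prior is centred. The quantities $s$ and $r$ are lower semicontinuous. So are $D(Y)$, $D(Z)$ and $I(\vartheta;Z)$, since each is a Kullback–Leibler distance between two weakly convergent laws. In particular the limit outputs are admissible.

If $\nu$ has density $e^{-|y|}/2$, then
$$h(Y)=\log2+\mathbb E|Y|-K(\mathrm{law}(Y),\nu).$$
The means $\mathbb E|Y|$ converge by uniform integrability, so $h(Y)$ is upper semicontinuous along the sequence. By (6) the limit is a maximizer. We couple its two outputs so that they are conditionally independent given the parameter.

*Rotation.* Take two independent copies $(\vartheta',Y',Z')$ and $(\vartheta'',Y'',Z'')$ of the maximizer. For an orthogonal $2\times2$ matrix $O$ put
$$\vartheta=O(\vartheta',\vartheta''),\qquad Y=O(Y',Y''),\qquad Z=O(Z',Z'').$$
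Informations and costs add over independent copies. They are unchanged by $O$, because the noise is rotation invariant. Thus
$$2S=L_\alpha(Y)-kL_\beta(Z)-\varepsilon(\operatorname{Var}\vartheta_1+\operatorname{Var}\vartheta_2).$$
Apply Lemma 2, with $U_1=Z_2$ and $U_2=Y_1$. By the definition of $S$, the $i$-th bracket there is at most $S+\varepsilon\operatorname{Var}(\vartheta_i\mid U_i)$. Therefore
$$2S\le2S-\varepsilon\operatorname{Var}\mathbb E(\vartheta_1\mid Z_2)-\varepsilon\operatorname{Var}\mathbb E(\vartheta_2\mid Y_1),$$
and both conditional expectations vanish.

If $\beta=1$, then $Z-\vartheta$ is standard normal and independent of $\vartheta$. So for every real $t$,
$$0=\mathbb E[\vartheta_1e^{itZ_2}]=e^{-t^2/2}\,\mathbb E[\vartheta_1e^{it\vartheta_2}].$$
If $\alpha=1$, the same argument with $Y$ gives $\mathbb E[\vartheta_2e^{it\vartheta_1}]=0$. Since $O$ is arbitrary, in either case
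$$\mathbb E\big[(b\vartheta'-a\vartheta'')\,e^{i(a\vartheta'+b\vartheta'')}\big]=0\qquad(a,b\in\mathbb R).$$

Let $\varphi$ be the characteristic function of the maximizing prior. The last equation reads
$$b\,\varphi'(a)\varphi(b)=a\,\varphi(a)\varphi'(b).$$
Fix $b\ne0$ with $\varphi(b)\ne0$. Then $\varphi'(a)=-ua\,\varphi(a)$ for all $a$, where the constant $u=-\varphi''(0)\ge0$ is the variance. So the maximizing prior is $N(0,u)$.

Lemma 6 now gives $S\le g_\alpha(u)-kg_\beta(u)\le\Gamma^*$. Hence every prior satisfies $I_\alpha(\lambda)-kI_\beta(\lambda)\le\Gamma^*+\varepsilon\operatorname{Var}\vartheta$. Let $\varepsilon\to0$. ∎

For nonempty compact $\Theta$ we put $C_\infty(\Theta)=\log\int\sup_{\vartheta\in\Theta}f_\vartheta(y)\,dy$. This is Shtarkov's formula for the minimax regret (see [15]). It equals $\lim_{\alpha\to\infty}C_\alpha(\Theta)$. Indeed, Proposition 1.2 with $q$ proportional to $\sup f_\vartheta$ gives $C_\alpha\le C_\infty$. Proposition 1.3, applied to uniform priors on finite sets increasing to a dense subset of $\Theta$, gives the reverse inequality in the limit.

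We come to the main result.

**Theorem 8:** *Let $P_\vartheta=N(\vartheta,\mathrm{Id})$ on $\mathbb R^d$.*

1. *Let $\lambda$ have finite second moment, and define $v$ by $I_1(\lambda)=\frac d2\log(1+v)$. Then*
$$I_\alpha(\lambda)\ge d\,g_\alpha(v)\quad(0<\alpha<1),\qquad I_\alpha(\lambda)\le d\,g_\alpha(v)\quad(1<\alpha<\infty).$$
*Equality holds for $\lambda=N(0,v\,\mathrm{Id})$.*
2. *Let $\Theta$ be nonempty and compact, and define $v$ by $C(\Theta)=\frac d2\log(1+v)$. Then*
$$C_\alpha(\Theta)\ge d\,g_\alpha(v)\quad(0<\alpha<1),\qquad C_\alpha(\Theta)\le d\,g_\alpha(v)\quad(1<\alpha\le\infty).$$

**Proof:** Let $\alpha,\beta,k$ be as in Proposition 7. The $d$-dimensional channel is a product of scalar channels, and by (3) Lemma 2 applies to any conditionally independent admissible $Y$ and $Z$. The conditional priors have finite second moments almost surely. Hence
$$I_\alpha(\lambda)-kI_\beta(\lambda)\le d\,\sup_{u\ge0}\,[g_\alpha(u)-kg_\beta(u)].\tag{7}$$

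For an order $\alpha>1$ take $\beta=1$, and let $k$ be the slope $dg_\alpha/dg_1$ at $v$. By Lemma 5.1 we have $k\ge1$, and by concavity the supremum in (7) is attained at $u=v$. The terms containing $k$ cancel, leaving $I_\alpha(\lambda)\le d\,g_\alpha(v)$.

For an order $\beta<1$ take $\alpha=1$, and let $1/k$ be the slope $dg_\beta/dg_1$ at $v$. Again $k\ge1$, and by convexity the supremum is attained at $u=v$. This leaves $I_\beta(\lambda)\ge d\,g_\beta(v)$.

The equality case is Lemma 6. Part 2 follows by taking suprema over priors, since $g_\alpha$ is a continuous increasing function of $g_1$. The case $\alpha=\infty$ is obtained as a limit. ∎

Apart from monotonicity in the order, there is no further restriction.

**Theorem 9:** *Fix $0<\alpha\le\infty$. Let $d$ range over the positive integers and $\Theta$ over the nonempty compact subsets of $\mathbb R^d$. The closure of the set of pairs $(C(\Theta)/d,\,C_\alpha(\Theta)/d)$ is*
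$$\{(g_1(v),y):\ v\ge0,\ y\text{ lies between }g_1(v)\text{ and }g_\alpha(v)\}.$$
*The centred balls $B_d$ of radius $\sqrt{dv}$ satisfy $C_\alpha(B_d)/d\to g_\alpha(v)$.*

**Proof:** One inclusion follows from Theorem 8 and monotonicity in the order. For the other we may assume $v>0$.

First let $\alpha<\infty$, and take $Q$ from Lemma 6. Then $K_\alpha(P_\vartheta,Q)=da_0+a_1|\vartheta|^2$ with constants independent of $d$. We have $a_1\ge0$ because $K_\alpha\geq0$, and $a_0+a_1v=g_\alpha(v)$ by Lemma 6. Proposition 1.2 gives $C_\alpha(B_d)\le d\,g_\alpha(v)$.

Let $\lambda$ be $N(0,v\,\mathrm{Id})$ conditioned on $B_d$, an event of probability at least $1/3$ for large $d$. Then $\int|\vartheta|^2d\lambda=dv-O(\sqrt d)$, and the mixture of the tilted kernel under $\lambda$ is at most $3Q$. For $\alpha\ge1$, Proposition 1 and (1) give
$$C_\alpha(B_d)\ge I_\alpha(\lambda)\ge d\,g_\alpha(v)-O(\sqrt d)-\log3 .$$
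This proves the limit for $1\le\alpha<\infty$. For $\alpha<1$ the lower bound follows from the case $\alpha=1$ and Theorem 8. For $\alpha=\infty$ the upper bound follows from Theorem 8, and the lower bound from the finite orders.

By parts 2 and 3 of Proposition 1, capacities add over Cartesian products. The same formulas show that all capacities of a set of $N$ points tend to $\log N$ as their mutual distances tend to infinity. Fix $0<t<1$ and put $d'=\lfloor td\rfloor$. Take the product of $B_{d'}$ with $\lceil e^{(d-d')g_1(v)}\rceil$ sufficiently distant points of $\mathbb R^{d-d'}$. The resulting pairs converge to $(g_1(v),\,tg_\alpha(v)+(1-t)g_1(v))$. ∎

## 4 Remarks on Orthogonality

We return to the two questions of the introduction. Let $e(\Theta,M)$ be the infimum of
$$\frac1M\sum_{j=1}^M\big(1-P_{\vartheta_j}(A_j)\big)$$
over $\vartheta_1,\dots,\vartheta_M\in\Theta$ and disjoint Borel sets $A_1,\dots,A_M$. It measures how close $M$ members of the family can come to being orthogonal.

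**Corollary 10:** *Let $\Theta\subset\mathbb R^d$ be compact, with Gaussian shift capacity $C=\frac d2\log(1+v)>0$. Let $M\ge2$ and $R=(\log M)/d$.*

1. *For $0<\rho\le1$, $\ e(\Theta,M)\le\exp\{-d\rho\,[g_{1/(1+\rho)}(v)-R]\}$.*
2. *For $\rho\ge1$, $\ e(\Theta,M)\le4^\rho\exp\{-d\rho\,[g_{1/2}(v/\rho)-R]\}$.*
3. *For $\alpha>1$, $\ 1-e(\Theta,M)\le\exp\{-d\,\frac{\alpha-1}\alpha[R-g_\alpha(v)]\}$.*
4. *Put $W=\frac d2(1-e^{-4C/d})$, so that $W\le\min(2C,d/2)$. For every $L>0$,*
$$\log M\le C-\sqrt{2WL}-L\ \Longrightarrow\ e(\Theta,M)\le e^{-L},$$
$$\log M\ge C+\sqrt{2WL}+L\ \Longrightarrow\ e(\Theta,M)\ge1-e^{-L}.$$

**Proof:** By Proposition 1.3, Gallager's random coding bound [7, Section 5.6] and Arimoto's converse [2] take the form
$$e(\Theta,M)\le M^\rho e^{-\rho C_{1/(1+\rho)}},\qquad1-e(\Theta,M)\le e^{-\frac{\alpha-1}\alpha(\log M-C_\alpha)}.$$
Theorem 8 gives parts 1 and 3.

The Hellinger affinity of $P_\vartheta$ and $P_{\vartheta'}$ is $e^{-|\vartheta-\vartheta'|^2/8}$. So the expurgated bound [7, Section 5.7] reads
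$$e(\Theta,M)\le\inf_\lambda\Big(4M\iint e^{-|\vartheta-\vartheta'|^2/(8\rho)}\,d\lambda\,d\lambda\Big)^\rho=(4M)^\rho e^{-\rho C_{1/2}(\Theta/\sqrt\rho)}.$$
For standard normal $N$ independent of $\vartheta$, the entropy power inequality gives
$$e^{2h(\vartheta+\sqrt\rho N)/d}\ge e^{2h(\vartheta+N)/d}+2\pi e(\rho-1).$$
Hence $C(\Theta/\sqrt\rho)\ge d\,g_1(v/\rho)$, and Theorem 8 gives part 2.

Parts 1 and 3 together with Lemma 5.3 give, for $0<\rho\le1$ and $t>0$,
$$\log e(\Theta,M)\le-\rho(C-\log M)+\frac{\rho^2W}2,$$
$$\log(1-e(\Theta,M))\le-\frac t{1+t}\Big(\log M-C-\frac{tW}2\Big).$$
Taking $t=\sqrt{2L/W}$ and $\rho=\min(1,t)$ proves part 4. ∎

Part 4 is a quantitative form of the statement that the family acts like $e^C$ orthogonal distributions. The number $W$ is $d$ times the dispersion of the scalar channel with average power $v$ [18].

Optimized over $\rho$, the exponents in parts 1 and 2 form Shannon's lower bound on the reliability function of that channel ([21], [7, Section 7.4]). His bound is exact between the critical rate and the capacity. Taking $\Theta=A^n$ with $A$ compact therefore proves the comparison of reliability functions stated in the introduction. Below the critical rate we claim only that Shannon's lower bound remains valid.

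The second question, on pairwise comparison, is answered by the first part of our last corollary.

**Corollary 11:** *For the Gaussian shift family over a nonempty compact $\Theta\subset\mathbb R^d$ the following hold.*

1. *The cutoff rate $C_{1/2}=-\log\inf_\lambda\iint e^{-|\vartheta-\vartheta'|^2/8}\,d\lambda\,d\lambda$ satisfies $0\le C-C_{1/2}\le\frac d2\log\frac4e$.*
2. *The minimax regret satisfies $0\le C_\infty-C\le\frac d2$.*
3. *Every prior on $\Theta$ satisfies $V(\lambda)\le\frac d2\big(1-e^{-4I_1(\lambda)/d}\big)$.*

*The coefficients of $d$ in parts 1 and 2 cannot be lowered.*

**Proof:** Parts 1 and 2 follow from Theorem 8 and Lemma 5.2. Their sharpness follows from Theorem 9 with $v\to\infty$.

For part 3, $|\log(f_\vartheta/f_\lambda)(y)|$ is bounded by an affine function of $|y-\vartheta|$, uniformly for $\vartheta\in\Theta$. So its cumulant expansion under $P_\vartheta$ is uniform in $\vartheta$. Proposition 1.1 with $Q=P_\lambda$ gives, as $\alpha\uparrow1$,
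$$I_\alpha(\lambda)\le I_1(\lambda)-\frac{1-\alpha}2V(\lambda)+O\big((1-\alpha)^2\big).$$
Theorem 8.1 and Lemma 5.3 give
$$I_\alpha(\lambda)\ge I_1(\lambda)-\frac{1-\alpha}{2\alpha}\cdot\frac d2\big(1-e^{-4I_1(\lambda)/d}\big).$$
Compare the two bounds and let $\alpha\uparrow1$. ∎

Thus in Gaussian noise the pairwise affinities determine the Shannon capacity, through a quadratic minimization, to within $0.279$ bit per dimension. The gap $d/2$ in part 2 is the difference between the large-sample expansions of Rissanen [20] and of Clarke and Barron [3]. Here it is an upper bound for every compact set and, by scaling, at every noise level.

The bound of Theorem 8 can be close even for sets that look nothing like a ball. For $\Theta=\{-1,1\}\subset\mathbb R$ one has $C\approx0.337$ and $v\approx0.96$. The theorem then gives the lower bound $g_{1/2}(v)\approx0.212$ for the cutoff rate, whose true value is $\log\big(2/(1+e^{-1/2})\big)\approx0.219$.
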